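# The Statistical Price of Efficient Pruning in Simulation-Based Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Progressive sampling with pruning aims to learn all equilibria of a simulation-based game to accuracy $\epsilon$, and saves simulator queries by discarding strategies early. Its authors asked how these savings trade off against computation. We answer this question for mixed equilibria of two-agent games. Our benchmark is the number of queries used with the best possible rule for discarding strategies. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time learner stays within a factor $\epsilon^{-\alpha}$ of this benchmark on all *zero-sum* games, for any $\alpha<2/3$. This holds even though linear programming computes all equilibria of these games. We give a polynomial-time learner that attains $\alpha=2/3$ up to logarithmic factors. Under the same assumption, the optimal exponent becomes $1$ if the learner may draw only $\tilde O(\epsilon^{-2})$ random conditions, and we determine the whole curve in between. For general-sum games the optimal exponent is $2$, which is attained without pruning.

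## 1 Introduction

In a **simulation-based game**, utilities are expectations that an analyst can only estimate, by running a noisy simulator. Areyan Viqueira, Cousins, Upfal and Greenwald [1] study how to learn *all* equilibria of such a game. They ask for a set that contains every exact equilibrium (**recall**) and contains only approximate equilibria (**precision**).

Their first algorithm, **global sampling** (GS), estimates every utility to accuracy $\epsilon$. Their second, **progressive sampling with pruning** (PSP), tightens its estimates in rounds and stops sampling a strategy once the data rule it out. For mixed equilibria, it rules strategies out by iterated dominance. They point to a possible trade-off between the queries that pruning saves and the computation it takes, and leave this open [1, §5].

We determine the trade-off for two agents. We first identify the best possible rule for discarding strategies, and the number of queries $H_\epsilon$ that it uses on each game, up to logarithmic factors. A learner's **overhead** is the worst-case ratio of its number of queries to $H_\epsilon$. We then find the least overhead of a polynomial-time learner, whether or not it works by pruning. The answer depends on how many random conditions (seeds) the learner may draw.

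| Games | Conditions drawn | Least overhead in polynomial time |
|---|---|---|
| zero-sum | $\tilde O(\epsilon^{-2})$, as in PSP | $\epsilon^{-1}$ |
| zero-sum | $\tilde O(\epsilon^{-\beta})$, with $2\le\beta\le 8/3$ | $\epsilon^{-(2-\beta/2)}$ |
| zero-sum | unlimited | $\epsilon^{-2/3}$ |
| general-sum | unlimited | $\epsilon^{-2}$ |

Each overhead is attained up to logarithmic factors. No exponent can be lowered unless $\mathsf{NP}\subseteq\mathsf{BPP}$, in which case all of them drop to zero.

The zero-sum case is the main result. There, the exact equilibria form a polytope, as do the profiles with small duality gap, so one might expect no computational obstacle. But recall concerns the profiles that are *exact* equilibria of *some* game consistent with the data. That set is not convex, and it can encode Max-Cut.

Our hard games have a small core and $k$ further strategies, which can safely be discarded at accuracy about $\mu$. The best rule therefore uses about $\epsilon^{-2}+k\mu^{-2}$ queries. A learner that cannot solve Max-Cut must either measure those $k$ strategies to accuracy $\epsilon$, or measure the core to accuracy $\mu^2$. With $\mu=\epsilon^{2/3}$ and $k=\epsilon^{-2/3}$, both options cost about $\epsilon^{-8/3}$, while the best rule costs about $\epsilon^{-2}$. Our algorithm combines the two options. In particular, it measures some utilities *more* accurately than the target $\epsilon$, and the table shows that the additional conditions this takes are necessary.

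**Related Work.** Later versions of PSP use variance-sensitive bounds [2, 3] and regret-based pruning for mixed equilibria [4]. Cousins et al. [3] separate the number of conditions drawn from the number of queries, as we do. Lanier et al. [5] report that these algorithms prune little at the budgets they test. For zero-sum games, Maiti et al. give instance-dependent sample bounds for finding one equilibrium [6], and a query-efficient algorithm for finding all equilibria from exact utilities [7]. We know of no earlier separation between efficient and inefficient learners for either task in zero-sum games.

In general-sum games, it is NP-hard to decide whether some equilibrium plays a given strategy [8, 9], so the last row of the table is to be expected. In zero-sum games that question is easy. Our construction instead borrows the mechanism that makes bilevel linear programming hard [10]. Related intractability is known for linear programs with interval data [11]. Our rounding lemma adapts the conversion of approximate equilibria to well-supported ones by Chen, Deng and Teng [12], and our change of measure is standard [13].

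Statistical–computational gaps in other problems have been derived from average-case assumptions [14] and from worst-case ones [15, 16].

**Outline.** Section 2 defines the margin of a strategy, which governs when it can be discarded. Section 3 presents the learning model and the main theorem. Section 4 gives the algorithms, and Section 5 the lower bounds.

## 2 Approximation Framework

We begin with notation, and then ask how accurately a game must be known before one of its strategies can be ruled out.

### 2.1 Basic Game Theory

**Definition 2.1 (Two-Agent Game).** A **game** $\Gamma=(A,B)$ is a pair of matrices of the same shape, each with $N$ entries in $[-1,1]$. Rows and columns are **strategies**, and a pair $s=(i,j)$ is a **profile**. At a mixed profile $z=(x,y)$, the row agent receives the payoff $xAy$ and the column agent pays the cost $xBy$. The game is **zero-sum** if $B=A$.

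**Definition 2.2 (Slack and Equilibrium).** The **slacks** of row $i$ and column $j$ at $z$ are
$$\sigma_i(z)=\max_{i'}(Ay)_{i'}-(Ay)_i,\qquad \sigma_j(z)=(xB)_j-\min_{j'}(xB)_{j'}.$$
The agents' **regrets** are $\sum_i x_i\sigma_i(z)$ and $\sum_j y_j\sigma_j(z)$. We write $E_\epsilon(\Gamma)$ for the set of mixed profiles at which both regrets are at most $\epsilon$. Thus $E_0(\Gamma)$ is the set of Nash equilibria.

A strategy is **supported** if $z$ gives it positive probability. In a zero-sum game with value $v$, the equilibria are the pairs of optimal strategies. The two regrets then sum to the **duality gap** $\max_i(Ay)_i-\min_j(xA)_j$.

### 2.2 Margins

**Definition 2.3 (Margin).** The **margin** of a strategy $a$ is
$$\Delta_a=\min_z\ \max\{\sigma_b(z): b=a\text{ or } b\text{ is supported by }z\}.$$
The margin of a profile $s=(i,j)$ is $\Delta_s=\max(\Delta_i,\Delta_j)$. All margins lie in $[0,2]$.

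**Lemma 2.4 (Limits of Pruning).** *If $\Delta_a<r$, then changing each utility by less than $r$ produces a game with an exact equilibrium that supports $a$. The new game is zero-sum if $\Gamma$ is. Its entries may leave $[-1,1]$.*

*Proof.* Take $z$ attaining $\Delta_a$, and move a little probability onto $a$. By continuity, all supported strategies still have slack below $r$. Let $d_b=\sigma_b(z)$ for supported $b$, and $d_b=0$ otherwise. Add $d_i-d_j$ to both $A_{ij}$ and $B_{ij}$. A term that depends only on the opponent's strategy does not affect an agent's slacks. Hence every supported strategy now has slack zero. ∎

So a rule that relies on estimates with error bound $r$ cannot safely discard $a$ while $r>\Delta_a$, even if the estimates happen to be exact. Section 4.1 shows that $a$ can be discarded once $r<\Delta_a/4$.

Margins are defined through supports, and hence by a nonconvex problem. The next lemma bounds them in terms of a gap, at the cost of a square root.

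**Lemma 2.5 (Rounding).** *In a zero-sum game, let $a$ be a row and let $g,h>0$. Suppose that*
$$\max_{i:\,x_i>0}(Ay)_i-\min_j(xA)_j\le g,\qquad \max_i(Ay)_i\le\min\{(Ay)_a,\ xAy\}+h.$$
*Then $\Delta_a\le h+5\sqrt g$. The symmetric statement holds for columns.*

*Proof.* We may assume $g<1$. Let $U=\max_{i:x_i>0}(Ay)_i$ and $L=\min_j(xA)_j$, so that $L\le xAy\le U$. The sums
$$\sum_i x_i\bigl(U-(Ay)_i\bigr)\quad\text{and}\quad\sum_j y_j\bigl((xA)_j-L\bigr)$$
have nonnegative terms, and each is at most $g$. Remove from $x$ the rows with $U-(Ay)_i>\sqrt g$, and from $y$ the columns with $(xA)_j-L>\sqrt g$. By Markov's inequality, each agent loses probability at most $\sqrt g$.

At $(x,y)$, row $a$ and all remaining supported strategies have slack at most $h+\sqrt g$. Removal and renormalization move each of $x,y$ by at most $2\sqrt g$ in $\ell_1$. Each slack therefore changes by at most $4\sqrt g$. ∎

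## 3 Learning Framework

We now add noise, using the model of [1], and state the main theorem.

### 3.1 Learners and Their Costs

**Definition 3.1 (Simulator).** A **conditional game** assigns a game $\Gamma(\omega)$ to each condition $\omega$. Given a distribution on conditions, its **expected game** is $\Gamma=\mathbb E\,\Gamma(\omega)$. An algorithm may draw independent conditions, which it cannot inspect but may reuse. A **query** names a profile and a drawn condition, and returns both utilities of that profile under that condition. A conditional game is zero-sum if every $\Gamma(\omega)$ is.

**Definition 3.2 (Learner).** A **learner** for a class of conditional games receives the strategy sets and parameters $\epsilon,\delta\in(0,1/2]$. On every game in the class, with probability at least $1-\delta$, it outputs a description of a set $\hat E$ such that
$$E_0(\Gamma)\subseteq\hat E\subseteq E_{4\epsilon}(\Gamma).\tag{1}$$
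It is **efficient** if it runs in time polynomial in $N$, $1/\epsilon$, $\log(1/\delta)$ and the bit length of the numbers it receives.

Containment (1) is the guarantee sought in [1] for mixed equilibria. Our lower bounds allow any description of $\hat E$. Our efficient zero-sum learner outputs a system of linear inequalities.

**Definition 3.3 (Benchmark and Exponents).** Let
$$H_\epsilon(\Gamma)=\sum_s\frac1{\max(\epsilon,\Delta_s)^2},\qquad \Lambda=\ln\frac{20N}{\epsilon\delta}.$$
A learner has **exponents** $(\alpha,\beta)$ if the following holds for some constant $c$. On every game in its class, with probability at least $1-\delta$, it makes at most $c\Lambda^c\epsilon^{-\alpha}H_\epsilon(\Gamma)$ queries and draws at most $c\Lambda^c\epsilon^{-\beta}$ conditions. The value $\beta=\infty$ places no limit on conditions.

**Theorem 3.4 (The Price of Efficiency).** *Let $\beta\ge2$ be rational or infinite, and put*
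$$\alpha^*(\beta)=\max\{2-\beta/2,\ 2/3\}.$$

1. *There is a learner for all two-agent games with exponents $(0,2)$. It can be made efficient if $\mathsf{NP}\subseteq\mathsf{BPP}$.*
2. *There is an efficient learner for zero-sum games with exponents $(\alpha^*(\beta),\beta)$.*
3. *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient learner for zero-sum games has exponents $(\alpha,\beta)$ with $\alpha<\alpha^*(\beta)$.*
4. *GS is an efficient learner for all two-agent games with exponents $(2,2)$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient learner for all two-agent games has exponents $(\alpha,\infty)$ with $\alpha<2$.*

Parts 1 and 2 are proved in Section 4, and parts 3 and 4 in Section 5.

### 3.2 Hoeffding's Inequality

To **estimate a profile to accuracy $r$** is to average its utilities over a batch of $\lceil2\Lambda/r^2\rceil$ conditions. Each accuracy has one batch, shared by all profiles. By Hoeffding's inequality, such an average errs by more than $r$ with probability at most $2e^{-\Lambda}$.

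Each algorithm below takes its accuracies from a fixed list of at most $5/\epsilon$ values. By a union bound, with probability at least $1-\delta$, all these averages are within their accuracies, whether or not the algorithm computes them. We call this the **good event**.

## 4 Learning Algorithms

We present two algorithms. The first attains the benchmark using an NP oracle. The second uses only linear programming.

### 4.1 Ideal Pruning

**Ideal pruning** maintains an interval for each utility, initially $[-1,1]$. The games consistent with these intervals form a box $\mathcal B$. Initially all strategies are active.

Let $T=\lceil\log_2(1/\epsilon)\rceil$ and $r_t=2^{T-t}\epsilon$. In round $t=1,\dots,T$, the algorithm does the following.

1. It estimates every profile of two active strategies to accuracy $r_t$. It intersects the resulting confidence intervals with the old ones, obtaining a box $\mathcal B_t$.
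2. It keeps a strategy active if and only if that strategy is a best response at some equilibrium of some game in $\mathcal B_t$.

The output is $\hat E=\bigcup_{\Gamma'\in\mathcal B_T}E_0(\Gamma')$, described by the box $\mathcal B_T$.

**Theorem 4.1 (Guarantees of Ideal Pruning).** *On the good event, ideal pruning satisfies (1), makes $O(\Lambda H_\epsilon(\Gamma))$ queries, and draws $O(\Lambda/\epsilon^2)$ conditions. It runs in polynomial time with an NP oracle.*

*Proof.* Every box contains $\Gamma$, which gives recall.

Let $z=(x,y)$ be an equilibrium of some $\Gamma'=(A',B')\in\mathcal B_t$. We claim that each best response to $z$ in $\Gamma'$ has slack at most $4r_t$ in $\Gamma$. By symmetry, it suffices to consider rows. Put $v'=xA'y$.

The boxes are nested, so all best responses to $z$ in $\Gamma'$ were active during round $t$. These include the supported strategies. Hence $|(Ay)_i-(A'y)_i|\le2r_t$ for every row $i$ active in that round.

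An inactive row $i$ has $(A'y)_i<v'$. It also has $(Ay)_i<v'$. Otherwise we could move row $i$ of $A'$ toward row $i$ of $A$ until it earned exactly $v'$. The resulting game would lie in $\mathcal B_t$, with $z$ an equilibrium and $i$ a best response, contradicting inactivity.

Thus no row earns more than $v'+2r_t$ in $\Gamma$, while the best responses of $\Gamma'$ earn at least $v'-2r_t$. This proves the claim, and taking $t=T$ gives precision.

By the claim, a profile sampled in round $t\ge2$ has $\Delta_s\le4r_{t-1}=8r_t$. The bound $\Delta_s\le 8r_t$ also holds for $t=1$, since $r_1\ge1/2$. Summing a geometric series, profile $s$ receives $O(\Lambda/\max(\epsilon,\Delta_s)^2)$ queries. The batch sizes sum to $O(\Lambda/\epsilon^2)$.

Finally, let $\underline A,\overline A$ be the endpoints of the row agent's intervals. A set $I$ of rows can all be made best responses to $y$ exactly when
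$$(\underline Ay)_{i'}\le(\overline Ay)_i\quad\text{for all } i\in I\text{ and all } i'.$$
The analogous statement holds for columns. Once the two sets of best responses have been guessed, the test in step 2 is therefore a linear feasibility problem. So it is in NP. ∎

If $\mathsf{NP}\subseteq\mathsf{BPP}$, run the algorithm with $\delta/2$ and answer the oracle calls with total error at most $\delta/2$. This proves Theorem 3.4(1).

**Remark 4.2.** Iterated strict dominance can be far from ideal, even in zero-sum games. For $1\le i,j\le k$ with $k\ge2$, take
$$A_{00}=0,\qquad A_{0j}=\tfrac14,\qquad A_{i0}=-\tfrac14,\qquad A_{ij}=\tfrac12(-1)^{i+j}.$$
Every strategy is a best response to some opposing strategy, so none is strictly dominated. But if all supported slacks are at most $\tau$, then the duality gap is at most $2\tau$, which gives $1-y_0\le8\tau$. Every row $i\ge1$ then has slack at least $\frac14-4\tau$, and likewise for columns. Hence all profiles other than $(0,0)$ have margin at least $1/20$, and $H_\epsilon\le\epsilon^{-2}+400N$. With $N\approx\epsilon^{-2}$, dominance pruning has overhead at least of order $\epsilon^{-2}$.

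### 4.2 Anchored Pruning

Our efficient algorithm for zero-sum games, **anchored pruning**, has a parameter $\gamma\le\epsilon$ that is a power of two. It first finds one approximate equilibrium, the anchor, to accuracy $\gamma$. It then uses the anchor to enclose all optimal strategies in two polytopes.

Each strategy $a$ has a **level** $\ell_a$, initially $1$. At all times, $\hat A_{ij}$ is the estimate of $A_{ij}$ to accuracy $\max(\ell_i,\ell_j)$. Halving a level thus triggers new queries.

**Phase 1: find an anchor.** Repeat the following steps.

1. Compute an equilibrium $(x,y)$ of $\hat A$, and its value $w$.
2. Call row $i$ *close* if $(\hat Ay)_i\ge w-2\ell_i$. Call column $j$ *close* if $(x\hat A)_j\le w+2\ell_j$.
3. Choose a close strategy of largest level. If that level exceeds $\gamma$, halve it. Otherwise record $(x^\circ,y^\circ)=(x,y)$, fix $w$, and go to Phase 2.

**Phase 2: screen the strategies.** Repeat the following steps.

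1. Form the polytopes of mixed strategies
$$Y=\Bigl\{y:\ \sum_jy_j\ell_j\le3\gamma,\ \ (\hat Ay)_i\le w+5\ell_i\ \text{ for all }i\Bigr\},$$
$$X=\Bigl\{x:\ \sum_ix_i\ell_i\le3\gamma,\ \ (x\hat A)_j\ge w-5\ell_j\ \text{ for all }j\Bigr\}.$$
2. Call row $i$ *live* if $(\hat Ay)_i\ge w-5\ell_i$ for some $y\in Y$. Call column $j$ *live* if $(x\hat A)_j\le w+5\ell_j$ for some $x\in X$.
3. If some live strategy has level above $\sqrt\gamma$, halve the level of a live strategy of largest level. Otherwise go to Phase 3.

**Phase 3: estimate what remains.** Estimate every profile of two live strategies to accuracy $\epsilon$, obtaining a submatrix $\tilde A$. Output the set $\hat E$ of all $(x,y)\in X\times Y$ that support only live strategies and have duality gap at most $2\epsilon$ in $\tilde A$.

**Theorem 4.3 (Guarantees of Anchored Pruning).** *Let the game be zero-sum, and let $\epsilon^2/2\le\gamma\le\epsilon$. Anchored pruning is efficient and draws $O(\Lambda/\gamma^2)$ conditions. On the good event it satisfies (1), and its number of queries is*
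$$O\!\left(\Lambda\Bigl(\frac{\epsilon^2}{\gamma^2}+\frac{\gamma}{\epsilon^2}\Bigr)H_\epsilon(\Gamma)\right).$$

*Proof.* Levels never fall below $\gamma$. So there are polynomially many iterations, each solving polynomially many linear programs, and the batch sizes sum to $O(\Lambda/\gamma^2)$. From now on, assume the good event. Each statement about rows has a symmetric version for columns.

*Step 1: Phase 1 refines only strategies of small margin.* Consider an iteration of Phase 1, and let $\ell$ be the largest level of a close strategy. Supported strategies are close, so
$$|(Ay)_i-(\hat Ay)_i|\le\max(\ell_i,\ell).$$
A row of level above $\ell$ is not close. Therefore
$$(Ay)_i\le w+\ell\ \text{ if }\ell_i\le\ell,\qquad (Ay)_i\le w-\ell_i\ \text{ if }\ell_i>\ell.\tag{2}$$
A close row has $(Ay)_i\ge w-3\ell$. Thus every close strategy has true slack at most $4\ell$ at $(x,y)$. In particular, the strategy whose level is halved has margin at most $4\ell$.

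*Step 2: the polytopes contain all optimal strategies.* Phase 1 ends with $\ell=\gamma$, so the anchor supports only strategies of level $\gamma$. By (2) and its column version,
$$(Ay^\circ)_i\le w+2\gamma-\ell_i,\qquad (x^\circ A)_j\ge w-2\gamma+\ell_j\qquad\text{for all }i,j.\tag{3}$$
These inequalities remain true when levels later decrease. They imply $|v-w|\le\gamma$.

If $y$ is optimal, then $x^\circ Ay\le v\le w+\gamma$, so (3) gives $\sum_jy_j\ell_j\le3\gamma$. Any $y$ obeying this last inequality satisfies
$$|(Ay)_i-(\hat Ay)_i|\le\ell_i+3\gamma\le4\ell_i.\tag{4}$$
An optimal $y$ therefore has $(\hat Ay)_i\le v+4\ell_i\le w+5\ell_i$, and lies in $Y$.

Inequality (4) also shows that
$$(Ay)_i<w-\ell_i\le v\quad\text{whenever } y\in Y\text{ and row } i\text{ is not live.}\tag{5}$$

*Step 3: live strategies have small margin.* Consider an iteration of Phase 2, and let $\ell$ be the largest level of a live strategy. Let $a$ be a live row, witnessed by $y\in Y$. We apply Lemma 2.5 to the profile $(x^\circ,y)$.

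By (4), every row has $(Ay)_i\le w+9\ell_i$. Rows supported by $x^\circ$ therefore earn at most $w+9\gamma$, while (3) gives $\min_j(x^\circ A)_j\ge w-\gamma$. So we may take $g=10\gamma$.

Rows of level above $\ell$ are not live, and earn less than $w$ by (5). Hence $\max_i(Ay)_i\le w+9\ell$. Both $(Ay)_a$ and $x^\circ Ay$ are at least $w-9\ell$. So we may take $h=18\ell$, and
$$\Delta_a\le18\ell+16\sqrt\gamma.\tag{6}$$

*Step 4: counting queries.* By Step 1 and (6), a level $\ell_a$ is halved only when $\Delta_a\le34\ell_a$. Hence $\ell_a\ge\max(\gamma,\Delta_a/68)$ throughout. The first two phases thus make $O(\Lambda H_\gamma)$ queries, and $H_\gamma\le(\epsilon/\gamma)^2H_\epsilon$.

When Phase 2 ends, (6) shows that every live strategy has margin at most $34\sqrt\gamma$. Since $\epsilon\le34\sqrt\gamma$, each live profile contributes at least $1/(34^2\gamma)$ to $H_\epsilon$. There are therefore $O(\gamma H_\epsilon)$ live profiles, and Phase 3 spends $O(\Lambda/\epsilon^2)$ queries on each.

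*Step 5: recall and precision.* An equilibrium lies in $X\times Y$ by Step 2. Its supported strategies yield exactly $v$, so they are live by (5). Its duality gap in $\tilde A$ is at most $2\epsilon$, so it belongs to $\hat E$.

Conversely, let $(x,y)\in\hat E$. Since $\max_i(Ay)_i\ge v$, (5) shows that this maximum is attained at a live row. Likewise, $\min_j(xA)_j$ is attained at a live column. The duality gap in $A$ thus exceeds the gap in $\tilde A$ by at most $2\epsilon$. Both regrets are therefore at most $4\epsilon$. ∎

To obtain Theorem 3.4(2), put $\beta'=\min(\beta,8/3)$ and let $\gamma$ be the largest power of two not exceeding $\epsilon^{\beta'/2}$. The algorithm draws $O(\Lambda\epsilon^{-\beta'})$ conditions. Since $\beta'-2\le2-\beta'/2=\alpha^*(\beta)$, it makes $O(\Lambda\epsilon^{-\alpha^*(\beta)}H_\epsilon)$ queries.

## 5 Lower Bounds

We reduce from **Max-Cut**, which is NP-complete [17]. An instance is a simple graph $G$ with vertex set $V$, $n$ vertices and $m$ edges, together with an integer $1\le K\le m$. The question is whether some cut has at least $K$ edges.

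We build a game in which pruning saves many queries if there is no such cut. If there is one, every learner must make many queries.

### 5.1 The Hard Games

Fix $0<\mu\le1/(50m)$ and an integer $k\ge1$. There is a column for each vertex $u$, a column for each edge $e$, and one further column $*$. We regard $*$ as containing every vertex, and use $f$ to denote either an edge or $*$.

We specify each row of $A$ by its payoff against $y$.

- The **base** row earns $b(y)=2\mu\sum_fy_f$.
- For each $f$ and each $u\in f$, the **guard** $(f,u)$ earns $b(y)+\frac12(\mu y_u-y_f)$.
- Each of $k$ identical **probes** earns
$$b(y)+\frac1{8m}\Bigl(\sum_{e=\{u,u'\}}(2y_e-\mu y_u-\mu y_{u'})-Ky_*\Bigr).$$

The base row and the guards form the **core**. All entries lie in $[-\frac12,\frac12]$, and those in vertex columns lie in $[-\mu/8,\mu/2]$.

We use two games. The zero-sum game is $\Gamma^{\mathrm{zs}}=(A,A)$. The general-sum game is $\Gamma^{\mathrm{gs}}=(A,B)$, where $B$ is $A$ with its vertex columns set to zero.

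Given $x$, let $g_f$ be the total probability of the guards $(f,\cdot)$, and let $\pi$ be that of the probes. In both games, the costs of the columns $e$ and $*$ are
$$\operatorname{cost}(e)=2\mu-\frac{g_e}2+\frac\pi{4m},\qquad \operatorname{cost}(*)=2\mu-\frac{g_*}2-\frac{K\pi}{8m}.\tag{7}$$

The column agent has an incentive of order $\mu$ to keep $y_f$ close to $\mu\max_{u\in f}y_u$. Its preferences among the vertices are only of order $\mu^2$. The vertex probabilities are therefore nearly free, and the probes test whether they describe a large cut.

**Lemma 5.1 (No Large Cut).** *If every cut has fewer than $K$ edges, then in both games every probe has margin at least $\mu/(28mn)$.*

*Proof.* Suppose that at $(x,y)$ a probe and all supported strategies have slack at most $\tau$, where $\tau\le\mu/2$. We show that $\tau\ge\mu/(28mn)$. Put $h=\max_{u\in V}y_u$.

First, every edge satisfies
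$$y_e\le\mu\max_{u\in e}y_u+2\tau.\tag{8}$$
This is clear if $y_e=0$. Otherwise, comparison with a vertex column gives $\operatorname{cost}(e)\le\mu/2+\tau<2\mu$. By (7), some guard $(e,u)$ is then supported. It earns at least $b(y)-\tau$, which gives (8).

Next, writing $\operatorname{cut}(S)$ for the number of edges leaving $S$,
$$\sum_{e=\{u,u'\}}|y_u-y_{u'}|=\int_0^h\operatorname{cut}(\{u:y_u>t\})\,dt\le(K-1)h.$$
The probe earns at least $b(y)-\tau$. Combining this with (8) and the identity $2\max(p,q)-p-q=|p-q|$ gives
$$Ky_*\le\mu(K-1)h+12m\tau.\tag{9}$$

By (8) and (9), the non-vertex columns have total probability at most $2m\mu+14m\tau\le9m\mu<\frac12$. Hence $h\ge1/(2n)$, and some vertex column is supported. Every column therefore costs at least $-\mu/8-\tau\ge-\mu$. Applying this in (7), first to $*$ and then to each edge, yields
$$g_*\le6\mu,\qquad \pi\le24m\mu,\qquad g_e\le18\mu.$$
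The guards and probes thus have total probability at most $48m\mu<1$, so the base row is supported.

Consequently, no guard $(*,u)$ earns more than $b(y)+\tau$. This means $y_*\ge\mu h-2\tau$. Substituting in (9) and using $K\le m$ gives $\mu h\le14m\tau$, and so $\tau\ge\mu/(28mn)$. ∎

It follows that there is a fixed polynomial $p$ such that, when there is no large cut, both games satisfy
$$H_\epsilon\le p(n)\bigl(\epsilon^{-2}+k\mu^{-2}\bigr).\tag{10}$$
We choose $p(n)$ to bound the number of profiles in core rows as well.

**Lemma 5.2 (A Large Cut).** *If some cut has at least $K$ edges, there is a mixed profile $z$ with the following properties.*

1. *No probe is supported, and all supported rows and all probes have slack zero.*
2. *It is an equilibrium of $\Gamma^{\mathrm{gs}}$.*
3. *In $\Gamma^{\mathrm{zs}}$, every column has slack at most $4m\mu^2$ at $z$.*
4. *It is an equilibrium of a zero-sum game that differs from $\Gamma^{\mathrm{zs}}$ only in core rows, by at most $4m\mu^2$ per entry.*

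*Proof.* On distributions $q$ over $V$, consider the continuous function
$$F(q)=\sum_{e=\{u,u'\}}|q_u-q_{u'}|-K\max_uq_u.$$
It is negative when $q$ is uniform on $V$, and nonnegative when $q$ is uniform on one side of a large cut. Hence it has a zero $q$.

For each $f$, choose $u_f\in f$ maximizing $q_u$. Let $y$ be proportional to the vector with entries $q_u$ on vertices and $\mu q_{u_f}$ on the columns $f$. The base row, the guards $(f,u_f)$ and the probes then all earn $b(y)$, and no row earns more. Let $x$ put probability $4\mu$ on each guard $(f,u_f)$, and the rest on the base row. Then $z=(x,y)$ has property 1.

By (7), every column $f$ costs zero. In $\Gamma^{\mathrm{gs}}$ the vertex columns also cost zero, which gives property 2.

In $\Gamma^{\mathrm{zs}}$, vertex $u$ costs $2\mu^2|\{f:u_f=u\}|$. So the cost vector $c=xA$ has entries in $[0,4m\mu^2]$, which gives property 3.

Finally, obtain $A'$ by adding $\langle c,y\rangle-c_j$ to $A_{ij}$ in every core row $i$. Then $A'y=Ay$, and $xA'$ is a constant vector. This gives property 4. ∎

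### 5.2 From Cuts to Queries

We attach the following simulator to each game below. Under a random condition, the utilities are independent $\pm1$ variables with the prescribed means. In a zero-sum game, one variable serves as both $A_{ij}$ and $B_{ij}$.

We may assume that a learner never repeats a query, since it can store the answer. Every query then returns a fresh independent sample, even if it reuses a condition.

**Lemma 5.3 (Query Lower Bound).** *Suppose that some cut has at least $K$ edges. Let $\epsilon\le1/25$ and $\delta=0.1$, and put*
$$Q_1=(80m\mu^2)^{-2},\qquad Q_2=k\,(100\epsilon)^{-2}.$$

1. *On $\Gamma^{\mathrm{zs}}$, any learner for zero-sum games has probability at most $0.3$ of stopping with at most $Q_1$ core queries and at most $Q_2$ queries in total.*
2. *On $\Gamma^{\mathrm{gs}}$, any learner for all two-agent games has probability at most $0.3$ of stopping with at most $Q_2$ queries.*

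*Proof.* Let $\Gamma$ be the game in question. Abort the learner just before it exceeds a stated budget, and let $\mathcal S$ be the event that it stops without being aborted. Let $n_s$ be the expected number of queries to profile $s$ in this truncated run on $\Gamma$.

Two $\pm1$ variables with means $\theta$ and $\theta'$, where $|\theta'|\le0.7$, have Kullback–Leibler divergence at most
$$\frac{(\theta-\theta')^2}{1-\theta'^2}\le2(\theta-\theta')^2.$$
Suppose that $\Gamma'$ changes the mean of one variable at each profile $s$ by $d_s$, keeping it in $[-0.7,0.7]$. The chain rule and Pinsker's inequality bound the total variation distance between the truncated runs on $\Gamma$ and $\Gamma'$ by
$$\Bigl(\sum_sn_sd_s^2\Bigr)^{1/2}.\tag{11}$$

Take $z$ from Lemma 5.2. In case 1, let $\Gamma'$ be the game from property 4. Then (11) is at most $4m\mu^2\sqrt{Q_1}=0.05$. In case 2, let $\Gamma'=\Gamma$. In both cases $z\in E_0(\Gamma')$, so recall on $\Gamma'$ implies
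$$\mathbb P_\Gamma(\mathcal S,\ z\notin\hat E)\le0.15.$$

Some probe receives at most $Q_2/k$ queries in expectation. Obtain $\Gamma''$ by adding $5\epsilon$ to that row of $A$, keeping the game zero-sum in case 1. Then (11) is at most $5\epsilon\sqrt{Q_2/k}=0.05$. By property 1, the row agent's regret at $z$ in $\Gamma''$ is $5\epsilon$. Precision on $\Gamma''$ therefore implies
$$\mathbb P_\Gamma(\mathcal S,\ z\in\hat E)\le0.15.$$
Adding the two bounds proves the lemma. ∎

*Proof of Theorem 3.4(3).* Suppose an efficient learner has exponents $(\alpha,\beta)$ with $\alpha<\alpha^*(\beta)$. Choose a rational $\kappa$ with $\max(\alpha,0)<\kappa<\alpha^*(\beta)\le1$. Given a Max-Cut instance, build $\Gamma^{\mathrm{zs}}$ with
$$\epsilon=n^{-C},\qquad k=\epsilon^{-\kappa},\qquad \mu=\epsilon^{1-\kappa/2}.$$
Here $C$ is a large integer constant for which $k$ and $1/\mu$ are integers. For large $n$, the requirements on $\mu$ and $\epsilon$ hold, and
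$$Q_1=\frac{\epsilon^{-(4-2\kappa)}}{(80m)^2},\qquad Q_2=10^{-4}\epsilon^{-(2+\kappa)}.$$
Simulate the learner on this game with $\delta=0.1$, and record whether it stops within both budgets. This takes time polynomial in $n$, with negligible error in sampling the biased signs.

If there is a large cut, the learner does so with probability at most $0.3$, by Lemma 5.3.

If there is none, (10) gives $H_\epsilon\le2p(n)\epsilon^{-2}$. With probability at least $0.9$, the learner then makes $\tilde O(p(n)\epsilon^{-(2+\alpha)})$ queries and obeys its limit on conditions. Since $\alpha<\kappa$, this is below $Q_2$ for large $C$ and $n$. We check $Q_1$ in two cases.

- If $\beta\ge8/3$, then $\kappa<2/3$, so $4-2\kappa>2+\kappa>2+\alpha$. The total number of queries is already below $Q_1$ for large $C$ and $n$.
- If $\beta<8/3$, then $\kappa<2-\beta/2$, so $4-2\kappa>\beta$. Each profile is queried at most once per condition, so the core receives $\tilde O(p(n)\epsilon^{-\beta})$ queries. This too is below $Q_1$ for large $C$ and $n$.

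The two answers to Max-Cut thus give stopping probabilities at most $0.3$ and at least $0.9$. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

*Proof of Theorem 3.4(4).* GS estimates every profile to accuracy $\epsilon$ and outputs the $2\epsilon$-equilibria of the estimated game. On the good event, regrets change by at most $2\epsilon$, so (1) holds, as in [1]. GS draws $O(\Lambda/\epsilon^2)$ conditions and makes $O(\Lambda N/\epsilon^2)$ queries. Since $H_\epsilon\ge N/4$, it has exponents $(2,2)$.

For the lower bound, build $\Gamma^{\mathrm{gs}}$ with $\epsilon=n^{-C}$, $k=\epsilon^{-2}$ and $\mu=1/(50m)$. Then $Q_2=10^{-4}\epsilon^{-4}$. If there is no large cut, (10) gives $H_\epsilon=O(m^2p(n)\epsilon^{-2})$. For large $C$ and $n$, a learner with $\alpha<2$ then stops within $Q_2$ queries with probability at least $0.9$. If there is a large cut, it does so with probability at most $0.3$. Again $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

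**Remark 5.4.** The reductions know the game they simulate. So the lower bounds also hold for a learner that is handed the exact expected game as a hint, provided it must still satisfy (1) when the hint is wrong. Moreover, $Q_2$ is within a factor $\tilde O(p(n))$ of the cost of GS. This factor can be made an arbitrarily small power of $1/\epsilon$.

The same construction shows that the square root in Lemma 2.5 marks a computational threshold.

**Corollary 5.5 (Approximating Margins).** *Given a zero-sum game, a row $a$ and a rational $t\in(0,1]$, one can distinguish $\Delta_a\le t$ from $\Delta_a>10\sqrt t$ in polynomial time. For each fixed $\eta\in(0,\frac12)$, distinguishing $\Delta_a\le t$ from $\Delta_a>t^{1/2+\eta}$ is NP-hard.*

*Proof.* Test by linear programming whether some $z$ has duality gap at most $2t$ and $\sigma_a(z)\le t$. If $\Delta_a\le t$, such a $z$ exists. If one exists, Lemma 2.5 with $g=h=2t$ gives $\Delta_a\le10\sqrt t$.

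For hardness, let $a$ be a probe of $\Gamma^{\mathrm{zs}}$, with $\mu=n^{-C}$ and $t=4m\mu^2$. If there is a large cut, Lemma 5.2 gives $\Delta_a\le t$. Otherwise Lemma 5.1 gives $\Delta_a\ge\mu/(28mn)$, which exceeds $t^{1/2+\eta}$ for large $C$. ∎

## 6 Summary and Future Directions

Measured against ideal pruning, the trade-off raised in [1] exists for two-agent games if and only if $\mathsf{NP}\not\subseteq\mathsf{BPP}$. It arises already in zero-sum games, where computing equilibria is easy. Under that assumption, an efficient zero-sum learner that draws as few conditions as PSP has optimal overhead exponent $1$. Drawing more conditions lowers the exponent to $2/3$, and no further.

Our benchmark describes the best rule for discarding strategies. It is not the optimal query count for each individual game, which can be smaller, for instance when variances are low. The lower bounds carry over to any smaller benchmark, but Theorem 4.3 need not. Finding the price of efficiency against the per-game optimum remains open.

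Our hard games also have polynomially small $\epsilon$ and utilities on several scales. It would be useful to know whether the zero-sum gap survives when the utilities are randomly perturbed.
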